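# Discriminative Bayesian Filtering without Labels

Claude

*Autonomous unpublished manuscript*

## PREFACE

The discriminative Kalman filter (DKF) of Burkhart [Bur19] tracks a hidden state $Z_t$ from observations $X_t$. It needs two functions: the conditional mean $f(x)$ and the conditional covariance $Q(x)$ of $Z_t$ given $X_t=x$. These are learned by regression from labeled pairs $(X_t,Z_t)$. In a brain computer interface the labels are the user's intentions, which must be prompted or guessed. Because the neural signal changes, they must be collected again and again.

We ask how much is lost if $Z_t$ is never observed at all. For linear Gaussian dynamics, the answer is a rotation of coordinates and a factor $N^{o(1)}$ in the estimation error, where $N$ is the length of the recording.

In Chapter 2 we construct *synthetic labels* from the observations just before and just after time $t$. Regression on these labels recovers $f$ and $Q$ at the supervised rate, up to the factor $N^{o(1)}$. The dynamics may be unknown, provided they are nonresonant. The observation model may be noisy, discrete, discontinuous and many-to-one. It need only make every direction of the state correlated with some function of the observation.

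In Chapter 3 we remove even this condition when the dynamics are known, reversible and generic. Every posterior moment of every observation model can then be learned at that rate. In Chapter 4 we show that some unbounded loss factor is unavoidable.

## CHAPTER 1. AN OVERVIEW OF THE CALIBRATION PROBLEM

> ἁρμονίη ἀφανὴς φανερῆς κρείττων.
>
> Heraclitus, fragment 54: "The hidden harmony is stronger than the visible one."

### 1.1 Introduction

We work with the stationary state space model

$$\begin{array}{ccccccc}\cdots\to&Z_{t-1}&\to&Z_t&\to&Z_{t+1}&\to\cdots\\&\downarrow&&\downarrow&&\downarrow\\&X_{t-1}&&X_t&&X_{t+1}\end{array}$$

Coordinates are chosen so that $Z_t$ has law $\gamma=\mathcal N(0,I_d)$. Given $Z_{t-1}$, its law is $\mathcal N(AZ_{t-1},\Gamma)$, where $\Gamma=I-AA^\top$ and $\|A\|<1$. The observation $X_t$ is drawn from $K(Z_t,\cdot)$, where $K$ is an unknown Markov kernel into a standard Borel space $\mathcal X$.

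Put $f(x)=\mathbb E(Z_t\mid X_t=x)$ and $Q(x)=\mathbb V(Z_t\mid X_t=x)$. Starting from $\mu_0=0$ and $\Sigma_0=I$, the DKF computes

$$\begin{aligned}M_{t-1}&=A\Sigma_{t-1}A^\top+\Gamma,\\ \Sigma_t&=(Q(X_t)^{-1}+M_{t-1}^{-1}-I)^{-1},\\ \mu_t&=\Sigma_t\big(Q(X_t)^{-1}f(X_t)+M_{t-1}^{-1}A\mu_{t-1}\big).\end{aligned}\tag{1.1}$$

Our task is to learn $A$, $f$ and $Q$ from $X_{1:N}$. Replacing $Z_t$ by $OZ_t$, with $O$ orthogonal, gives a model of the same form with the same observations. One such $O$ must therefore remain undetermined.

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for operator norms, and $\|\cdot\|_2$ for $L^2$ norms under the stationary law. For a polynomial $p=\sum_j p_jx^j$, we put $\|p\|_1=\sum_j|p_j|$.

### 1.2 The Hermite Expansion

Let $Tu(z)=T_Au(z)=\mathbb E(u(Z_1)\mid Z_0=z)$. Its adjoint $T^*=T_{A^\top}$ is the transition operator of the reversed chain. Let $h_\alpha$, $\alpha\in\mathbb N^d$, be the orthonormal Hermite basis of $L^2(\gamma)$. Let $\mathcal H_j$ be the span of those of degree $|\alpha|=j$, and let $\Pi$ be the orthogonal projection onto $\mathcal H_1$.

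The operator $T$ preserves each $\mathcal H_j$ and acts there as the $j$th symmetric tensor power of $A^\top$ [Jan97, Ch. 4]. If $A$ has eigenvalues $\lambda_1,\dots,\lambda_d$, then the eigenvalues of $T$ on $\mathcal H_j$, with multiplicity, are $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$ for $|\alpha|=j$. If $\|A\|,\|B\|\le\rho<1$, then

$$\|T_A|_{\mathcal H_j}\|\le\rho^j,\qquad \|T_A-T_B\|\le\sup_j j\rho^{j-1}\|A-B\|\le\frac{\|A-B\|}{1-\rho}.\tag{1.2}$$

### 1.3 Related Work

The consistency theorem for the DKF [Bur19; Bur+20] takes $f$ and $Q$ as given. In practice, decoders are recalibrated without new labels by inferring targets retrospectively [Jar+15], matching movement distributions [Dye+17], or aligning latent spaces [Deg+20]. The support for these methods is empirical.

With finitely many hidden states, emission laws are identifiable [AMR09] and can be estimated at nearly supervised rates [DGL16]. The bounds deteriorate as the transition matrix becomes singular, and our $T$ has no bounded inverse.

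For continuous states, the closest results concern identifiability or consistency.

- Hu and Schennach [HS08] assume that conditional expectation operators are injective, which is impossible for a finite alphabet.
- Hälvä et al. [Häl+21] and Tolle et al. [Tol+26] assume a smooth injective map followed by structured noise.
- Dumont and Le Corff [DL17] prove consistency for a diffeomorphism of a compact state space observed in Gaussian noise. They leave the convergence rate open.
- Klindt, LeCun and Balestriero [KLB26] use the Hermite expansion to recover an isotropic Gaussian autoregression up to rotation from noiseless observations.

We know of no earlier result giving supervised rates for a continuous state with a nonparametric noise mechanism.

Several of our tools are borrowed. Past, present and future serve as conditionally independent views in [AMR09]. Annihilating exponentials by a polynomial is Prony's method. Separating temporal correlations by eigenvalue is a standard step in scenery reconstruction [ML06; FTY14; Gro20]. The least squares argument is classical [Gyö+02].

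## CHAPTER 2. CALIBRATING THE DKF WITHOUT LABELS

### 2.1 Learning

Fix $\kappa\in(0,1)$ and put $\rho=1-\kappa$. Fix a measurable feature map $\phi$ from $\mathcal X$ to the unit ball of a separable Hilbert space. The regression target is

$$m_O(x)=\mathbb E\big[(OZ_t,\;OZ_tZ_t^\top O^\top)\mid X_t=x\big]=\big(Of,\;O(Q+ff^\top)O^\top\big)(x).$$

In this chapter $C$ depends only on $d$ and $\kappa$, and

$$L=\exp\big(C(\log N)^{d/(d+1)}\big)=N^{o(1)}.$$

Both may grow from line to line.

**Theorem 1.** *Suppose that*

- **A1.** $\|A\|\le1-\kappa$, *and* $|\lambda_i-\lambda^\alpha|\ge\kappa$ *for all* $i$ *and all* $|\alpha|\ge2$;
- **A2.** *the least singular value of* $F=\mathbb E[\phi(X_t)Z_t^\top]$, *as a map on* $\mathbb R^d$, *is at least* $\kappa$.

*Let $\mathcal F$ be any finite class of measurable maps $\mathcal X\to\mathbb R^d\times\mathbb R^{d\times d}$. Given only $X_{1:N}$, $d$, $\kappa$, $\phi$ and $\mathcal F$, the procedure of Section 2.2 returns a matrix $\hat A$, a rule that computes a label $Y_t$ from the observations within $\log N$ steps of $t$, and a fit $\hat m$. For $N\ge N_0(d,\kappa)$, with probability at least $1-1/N$ there is an orthogonal $O$ such that*

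- **C1.** $|\hat A-OAO^\top|\le LN^{-1/2}$;
- **C2.** *the rule, applied to an independent trajectory, satisfies* $|Y_t|\le L$ *and*
$$\|\mathbb E(Y_t\mid X_t)-m_O(X_t)\|_2\le LN^{-1/2};$$
- **C3.** *the fit satisfies*
$$\|\hat m-m_O\|_2\le2\min_{h\in\mathcal F}\|h-m_O\|_2+L\sqrt{\frac{\log(2|\mathcal F|)}N}.$$

*Remark 2.* Apart from $O$ and $L$, C3 is the usual guarantee for least squares with $N$ labeled examples. If $f$ and $Q$ are $\beta$-Hölder on $[0,1]^p$, a net of a Hölder ball gives the error $N^{-\beta/(2\beta+p)+o(1)}$. This is the minimax exponent of supervised regression [Sto82]. For a fixed finite alphabet the error is $N^{-1/2+o(1)}$. The factor $L$ does not depend on the dimension of the observations.

*Remark 3.* A1 holds for some $\kappa$ whenever $A$ is invertible and no eigenvalue is a product of two or more eigenvalues. This covers almost every $A$, and also $A=\lambda I$ with $\lambda\ne0$.

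*Remark 4.* Take $\phi=(2^{-j}\mathbb 1_{V_j})_{j\ge1}$, where $(V_j)$ is a countable algebra generating the Borel sets. Then $Fv=0$ exactly when $v^\top f(X_t)=0$ almost surely. With this single choice of $\phi$, A2 holds for some $\kappa$ if and only if $\mathbb V(f(X_t))$ is nonsingular.

### 2.2 Label Derivation

Let $g(z)=\mathbb E(\phi(X_t)\mid Z_t=z)$, so that $\Pi g=Fz$. For a polynomial $p$ without constant term,

$$\mathbb E\Big(\sum_jp_j\phi(X_{t+j})\,\Big|\,Z_t\Big)=(p(T)g)(Z_t).$$

If $p(T)$ is close to $\Pi$, this weighted sum of future features is nearly unbiased for $FZ_t$, however nonlinear $g$ may be.

Let $k$ be the least integer with $\prod_{2\le|\alpha|\le k}\rho^{|\alpha|}\le1/N$. Then $k\asymp(\log N)^{1/(d+1)}$. For a real matrix $B$ satisfying A1, with eigenvalues $\nu_1,\dots,\nu_d$, define

$$p_B(x)=x\prod_{|\alpha|\le k,\ |\alpha|\ne1}(x-\nu^\alpha).$$

This is a real polynomial of degree $D\asymp(\log N)^{d/(d+1)}$, and $\|p_B\|_1\le2^D\le L$.

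By the Cayley–Hamilton theorem, $p_B(T_B)$ vanishes on $\mathcal H_j$ for $j\le k$, $j\ne1$. On $\mathcal H_j$ with $j>k$, each factor $T_B-\nu^\alpha$ has norm at most $2\rho^{|\alpha|}$. Hence

$$\|p_B(T_B)(I-\Pi)\|\le L/N.\tag{2.1}$$

Thus the bias decays like $e^{-ck^{d+1}}$, while rescaling the linear part will cost only $e^{Ck^d}$. This gap produces the rate.

Mark $2n$ windows of radius $\ell=2D+2d$ in $\{1,\dots,N\}$, separated by gaps of $\lceil C\log N\rceil$ steps, with $n\ge N/(C'\log N)$. The procedure has four steps.

1. For $1\le j\le\ell$, let $\hat R_j$ be the average of $\phi(X_{t+j})\phi(X_t)^\top$ over the centers $t$ of the first $n$ windows. Write $\hat R[p]=\sum_jp_j\hat R_j$.

2. Choose $(\hat A,\hat F)$ to minimize, to within $1/N$,
$$\Delta(B,H)=\max_{0\le j\le D+2d}\big|\hat R[x^jp_B]-HB^jp_B(B)H^\top\big|.$$
Here $B$ satisfies A1, and $H$ has all $d$ singular values in $[\kappa,1]$.

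3. By Lemma 5 below, choose $v$ with $\deg v<d$ and $\|v\|_1\le L$ such that $P=vp_{\hat A}$ satisfies $P(\hat A)=I$. With $\hat F^+=(\hat F^\top\hat F)^{-1}\hat F^\top$, set
$$\boxed{\;Y_t^\pm=\hat F^+\sum_{j\ge1}P_j\,\phi(X_{t\pm j}),\qquad Y_t=\big(Y_t^+,\;Y_t^+(Y_t^-)^\top\big).\;}$$

4. The labels lie in the ball of radius $a+a^2$, where $a=\|P\|_1/\kappa$. Project the values of each member of $\mathcal F$ onto this ball. Let $\hat m$ be the least squares fit, in the projected class, to the pairs $(X_t,Y_t)$ at the centers of the last $n$ windows.

The future and the past supply two conditionally independent surrogates for $Z_t$. They give exactly the two moments that the DKF requires.

### 2.3 Proof of Theorem

*Proof of Theorem 1.* We write $\approx$ for equality up to $LN^{-1/2}$ in norm, and take $N$ large.

**Independent windows.** The mutual information of $Z_0$ and $Z_j$ is $-\frac12\log\det(I-A^j(A^j)^\top)\le C\rho^{2j}$. Apply Pinsker's inequality and the Markov property across each gap. For a large enough gap constant, the joint law of the windows is within $N^{-2}$ in total variation of the product of their laws. We may therefore treat them as i.i.d.

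Let $R_j=\mathbb E\hat R_j$, so that $R[p]=\mathbb E[(p(T)g)\,g^\top]$ whenever $p(0)=0$. Each $\hat R_j$ averages $n$ independent terms of norm at most one, so $\mathbb E|\hat R_j-R_j|\le n^{-1/2}$. By McDiarmid's inequality, $\hat R_j\approx R_j$ for all $j\le\ell$ with probability at least $1-N^{-2}$. We work on this event.

**A comparison identity.** By (2.1), every polynomial $u$ with $\|u\|_1\le L$ satisfies

$$R[up_A]\approx F\,(up_A)(A)\,F^\top.\tag{2.2}$$

Hence $\Delta(A,F)\approx0$, and so $\Delta(\hat A,\hat F)\approx0$.

Put $q=p_Ap_{\hat A}$. For every real $v$ with $\deg v\le2d$ and $\|v\|_1\le L$,

$$F\,(vq)(A)\,F^\top\approx R[vq]\approx\hat R[vq]\approx\hat F\,(vq)(\hat A)\,\hat F^\top.\tag{2.3}$$

The first step is (2.2). For the last, expand $vp_A$ in powers of $x$ and use $\Delta(\hat A,\hat F)\approx0$.

**The two spectra.** Let $\nu_i$ be the eigenvalues of $\hat A$. By A1, all $\lambda_i$ and $\nu_i$ have modulus in $[\kappa,1-\kappa]$; for the lower bound, let $|\alpha|\to\infty$.

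Take $v$ in (2.3) to be the characteristic polynomial of $\hat A$. The right side vanishes, so $(vq)(A)\approx0$ by A2. Since $|p_A(\lambda_i)|\ge\kappa^D$, it follows that

$$\prod_{|\alpha|\le k}|\lambda_i-\nu^\alpha|\le LN^{-1/2}.$$

One factor is therefore at most $\epsilon_N=(LN^{-1/2})^{1/(D+d)}$. This tends to zero because $D=o(\log N)$. So each $\lambda_i$ is within $\epsilon_N$ of some $\nu^\alpha$, necessarily with $\alpha\ne0$. Symmetrically, each $\nu_i$ is within $\epsilon_N$ of some $\lambda^\beta$ with $\beta\ne0$.

Multiplying these approximations, each $\nu^\alpha$ with $|\alpha|\ge2$ is within $|\alpha|\rho^{|\alpha|-1}\epsilon_N\le\epsilon_N/\kappa$ of some $\lambda^\beta$ with $|\beta|\ge2$. The same holds with $\lambda$ and $\nu$ exchanged. By A1 for both matrices, every root of $q$ is at distance at least $\kappa/2$ from the spectrum of $A\oplus\hat A$.

**Proof of C1.** Lemma 5 now gives $v$ with $\deg v<2d$, $\|v\|_1\le L$ and $(vq)(A)=(vq)(\hat A)=I$. Use $v$ and $xv$ in (2.3), and put $G=\hat F^+F$. We obtain

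$$GG^\top\approx I,\qquad GAG^\top\approx\hat A.$$

The orthogonal polar factor $O$ of $G$ satisfies $G\approx O$, and C1 follows.

**Proof of C2.** Let $B=O^\top\hat AO$. Then $B\approx A$, $p_B=p_{\hat A}$ and $P(B)=I$. By (2.1), $P(T_B)\approx\Pi$. By (1.2),

$$\|P(T)-P(T_B)\|\le\sum_jj|P_j|\,\|T-T_B\|\le LN^{-1/2}.$$

So $P(T)\approx\Pi$, and taking adjoints gives $P(T^*)\approx\Pi$.

The conditional means of $Y_t^\pm$ given $Z_t$ are $y^+=\hat F^+P(T)g$ and $y^-=\hat F^+P(T^*)g$. They satisfy $|y^\pm|\le L$ and $\|y^\pm-Oz\|_2\le LN^{-1/2}$. Next,

$$y^+(y^-)^\top-Oz(Oz)^\top=(y^+-Oz)(y^-)^\top+Oz(y^--Oz)^\top.$$

Both terms have $L^2$ norm at most $LN^{-1/2}$. For the second, split at $|z|=\log N$ and use the Gaussian tail.

Given $Z_t$, the variables $Y_t^-$, $X_t$ and $Y_t^+$ are independent. Hence

$$\mathbb E(Y_t\mid X_t,Z_t)=\big(y^+,\,y^+(y^-)^\top\big)(Z_t).$$

Conditioning on $X_t$ contracts $L^2$, which proves C2.

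**Proof of C3.** Condition on the first $n$ windows, and let $\bar m(x)=\mathbb E(Y_t\mid X_t=x)$. Projection onto the ball does not increase distances to $\bar m$. For $h$ in the projected class, put

$$\xi_h=|Y_t-h(X_t)|^2-|Y_t-\bar m(X_t)|^2.$$

Then $\mathbb E\xi_h=\|h-\bar m\|_2^2$, $|\xi_h|\le8L^2$ and $\mathbb E\xi_h^2\le16L^2\,\mathbb E\xi_h$. By Bernstein's inequality and a union bound, with probability at least $1-N^{-2}$ the empirical mean of every $\xi_h$ is within

$$\tfrac12\mathbb E\xi_h+CL^2\log(N|\mathcal F|)/n$$

of $\mathbb E\xi_h$. Consequently

$$\|\hat m-\bar m\|_2^2\le3\min_h\|h-\bar m\|_2^2+CL^2\log(N|\mathcal F|)/n.$$

Together with C2, this gives C3. The total failure probability is at most $3N^{-2}$. ∎

**Lemma 5.** *Let $E$ be a real square matrix of size $e\le2d$ with $\|E\|\le1$. Let $q$ be a real monic polynomial of degree $m$ whose roots lie in the closed unit disc, at distance at least $\kappa/2$ from the spectrum of $E$. Then $(vq)(E)=I$ for some real $v$ with $\deg v<e$ and $\|v\|_1\le C^m$.*

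*Proof.* Let $\chi$ be the characteristic polynomial of $E$. For a root $\zeta$ of $q$, write $\chi(x)-\chi(\zeta)=(x-\zeta)w_\zeta(x)$. Then

$$(E-\zeta)^{-1}=-w_\zeta(E)/\chi(\zeta),\qquad\|w_\zeta\|_1\le C,\qquad|\chi(\zeta)|\ge(\kappa/2)^{2d}.$$

The product of the polynomials $-w_\zeta/\chi(\zeta)$ over all roots is real, has degree at most $2dm$, and has norm at most $C^m$. Let $v$ be its remainder modulo $\chi$. Each of the at most $2dm$ division steps multiplies the norm by at most $\|\chi\|_1\le4^d$. ∎

If $A$ is known to be a multiple of $I$, restrict $B$ likewise and use one factor for each Hermite degree in $p_B$. The same proof, with $k\asymp\sqrt{\log N}$, then gives $L=e^{C\sqrt{\log N}}$ in every dimension.

### 2.4 Filter Accuracy

The DKF is well defined when $Q\preceq I$. We also assume a lower bound on $Q$.

**Corollary 6.** *In the setting of Theorem 1, suppose that $\kappa I\preceq Q(x)\preceq I$ for all $x$. Write $\hat m=(\hat f,\hat m_2)$, and let $\hat Q$ be the projection of $\hat m_2-\hat f\hat f^\top$ onto this convex set of symmetric matrices. Run (1.1) with $\hat A,\hat f,\hat Q$ and $\hat\Gamma=I-\hat A\hat A^\top$ on an independent trajectory. Then*

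$$\sup_t\mathbb E\big(|\hat\mu_t-O\mu_t|+|\hat\Sigma_t-O\Sigma_tO^\top|\big)\le C\delta,\qquad\delta=\|\hat m-m_O\|_2+|\hat A-OAO^\top|.$$

*Proof.* Rotate so that $O=I$. We have $|\hat Q-Q|\le C(1+|f|)|\hat m-m_I|$, and $f(X_t)$ has moments of all orders. So $\hat Q-Q$ has $L^{3/2}$ norm at most $C\delta$.

By induction, $C^{-1}I\preceq\Sigma_t\preceq M_{t-1}\preceq I$. Since $\Gamma\succeq(1-\rho^2)I$, we also have $A\Sigma_{t-1}A^\top\preceq\rho^2M_{t-1}$. Thus $\Phi_t=\Sigma_tM_{t-1}^{-1}A$ satisfies

$$\Phi_t^\top\Sigma_t^{-1}\Phi_t\preceq A^\top M_{t-1}^{-1}A\preceq\rho^2\Sigma_{t-1}^{-1}.$$

Hence $\|\Phi_t\cdots\Phi_{s+1}\|\le C\rho^{t-s}$, and the same holds for $\hat\Phi_t$. In particular $\mu_t$ is bounded in $L^3$.

The identity $\hat\Sigma_t-\Sigma_t=\hat\Sigma_t(\Sigma_t^{-1}-\hat\Sigma_t^{-1})\Sigma_t$ gives

$$\hat\Sigma_t-\Sigma_t=\hat\Phi_t(\hat\Sigma_{t-1}-\Sigma_{t-1})\Phi_t^\top+r_t,\qquad|r_t|\le C\big(\delta+|\hat Q-Q|(X_t)\big).$$

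So $\hat\Sigma_t-\Sigma_t$ and $\hat\Phi_t-\Phi_t$ have $L^{3/2}$ norm at most $C\delta$. Finally,

$$\hat\mu_t-\mu_t=\hat\Phi_t(\hat\mu_{t-1}-\mu_{t-1})+(\hat\Phi_t-\Phi_t)\mu_{t-1}+\hat\Sigma_t\hat Q^{-1}(\hat f-f)+(\hat\Sigma_t\hat Q^{-1}-\Sigma_tQ^{-1})f.$$

By Hölder's inequality, the last three terms have $L^1$ norm at most $C\delta$. Summing the geometric series completes the proof. ∎

## CHAPTER 3. ARBITRARY OBSERVATION MODELS

### 3.1 Problem Description

A2 fails for a single binary neuron when $d\ge2$. Two moments also say little about a multimodal posterior. The next theorem removes both limitations. Its dynamics are reversible, so $A$ is symmetric and we may take it to be diagonal.

**Theorem 7.** *Fix a degree $r$, and suppose that*

- **A3.** $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ *is known, and the numbers* $\lambda^\alpha$, $\alpha\in\mathbb N^d$, *are distinct.*

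*There is a procedure, not depending on $K$, such that the following hold for every kernel $K$.*

- **C4.** *If $K'$ generates the same law of $(X_t)$, then $K'(z,\cdot)=K(Oz,\cdot)$ almost everywhere, for some diagonal matrix $O$ of signs.*
- **C5.** *With probability tending to one, there is a diagonal matrix $O$ of signs for which C2 and C3 hold with*
$$m_O(x)=\big(\mathbb E[h_\alpha(OZ_t)\mid X_t=x]\big)_{|\alpha|\le r}.$$
*Here the maps in $\mathcal F$ take values in the same space as $m_O$, and the constant in $L$ depends only on $A$ and $r$.*

*Remark 8.* The distinctness condition holds for almost every $(\lambda_1,\dots,\lambda_d)$. Thus the spike train of one neuron determines its tuning curve on $\mathbb R^d$ up to reflections, even if that curve is merely measurable. Unlike Theorem 1, C5 allows the required sample size to depend on $K$.

### 3.2 Proof of Theorem

*Proof of Theorem 7.* Embed $\mathcal X$ in the Cantor space $\{0,1\}^{\mathbb N}$ and regard all kernels as taking values there. For a clopen set $V$, let $g_V(z)=K(z,V)$, viewed as a multiplication operator.

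A *pattern* is a function $\Psi(x_0,\dots,x_m)=\prod_i\mathbb 1_{V_i}(x_i)$ with clopen $V_i$. There are countably many patterns. The *word* of $\Psi$ is

$$w=g_{V_0}Tg_{V_1}\cdots Tg_{V_m}1=\mathbb E\big(\Psi(X_0,\dots,X_m)\mid Z_0=\cdot\,\big).$$

By reversibility and the Markov property, for $j\ge1$,

$$\langle w_1,T^jw_2\rangle=\mathbb E\big[\Psi_1(X_0,X_{-1},\dots)\,\Psi_2(X_j,X_{j+1},\dots)\big].\tag{3.1}$$

Let $\Lambda$ be the set of $\alpha$ such that $\langle w,h_\alpha\rangle\ne0$ for some word $w$.

**Proof of C4.** Delete any coordinate on which neither $K$ nor $K'$ depends. If none remains, the claim is trivial.

By A3 and the Weierstrass theorem, the projection onto $h_\alpha$ is a norm limit of polynomials in $T$ without constant term. By (3.1), the products $\langle w_1,h_\alpha\rangle\langle w_2,h_\alpha\rangle$ are therefore the same for both models. So $\Lambda$ is the same, and there are signs $s_\alpha$, $\alpha\in\Lambda$, with

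$$\langle w',h_\alpha\rangle=s_\alpha\langle w,h_\alpha\rangle\quad\text{for every pattern.}$$

Put $s_\alpha=0$ off $\Lambda$, and define $Sh_\alpha=s_\alpha h_\alpha$. Then $Sw=w'$ and $s_0=1$.

The closed span $\mathcal W$ of the words is $T$-invariant, so it is the closed span of $\{h_\alpha:\alpha\in\Lambda\}$. Hence $T\mathcal W$ is dense in $\mathcal W$. Each $g_VTw$ is a word, and

$$Sg_VTw=g'_VTw'=g'_VSTw.$$

Thus $g_V$ preserves $\mathcal W$, and $Sg_V=g'_VS$ on $\mathcal W$. Both sides vanish on $\mathcal W^\perp$, because $g_V$ is self-adjoint. Together with the adjoint identity, this gives

$$Sg_V=g'_VS,\qquad S(g_V\pm g'_V)=\pm(g_V\pm g'_V)S.\tag{3.2}$$

It remains to show that the infinitely many signs $s_\alpha$ come from one reflection. Fix a coordinate $i$, and choose $G=g_V\pm g'_V$ that depends on $z_i$. Fix a multi-index $\alpha^-$ for the other coordinates $z^-$. Since $h_{\alpha^-}\ne0$ almost everywhere, there is a $\beta^-$ for which

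$$\tilde G(z_i)=\int G(z)\,h_{\alpha^-}(z^-)\,h_{\beta^-}(z^-)\,d\gamma(z^-)$$

is not constant. This function is bounded. By (3.2), $\langle h_l,\tilde Gh_j\rangle=0$ unless $\pm s_{(l,\beta^-)}=s_{(j,\alpha^-)}$. Lemma 9 below now gives $s_{\alpha+2e_i}=s_\alpha$ for all $\alpha$ and $i$.

So $s_\alpha$ depends only on $\alpha$ modulo 2. Expanding in the characters of $(\mathbb Z/2)^d$ gives $Su(z)=\sum_Oc_Ou(Oz)$, summed over diagonal sign matrices. Some $c_O$ is nonzero, since $s_0=1$. The first identity in (3.2) reads

$$\sum_Oc_O\big(g_V(Oz)-g'_V(z)\big)u(Oz)=0.$$

Letting $u$ run through the indicators of the orthants isolates each term. Hence $g'_V=g_V\circ O$ for all $V$ whenever $c_O\ne0$. This proves C4.

**A preliminary estimate.** Use the windows of Section 2.2, with $\rho=\|A\|$, and again treat them as independent. Enumerate the patterns as $\Psi_1,\Psi_2,\dots$ and put $b_{j\alpha}(K)=\langle w_j,h_\alpha\rangle\in[-1,1]$. In particular, $b_{j0}(K)$ is the probability of the $j$th pattern.

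Identify each kernel with the joint law of $(Z_t,X_t)$. These laws form a compact metrizable set under weak convergence, along which each $g_V$ converges weak-$*$ in $L^\infty$. Since $T$ is compact, induction on length shows that words converge weakly in $L^2$. So every $b_{j\alpha}$ is continuous.

Call $j$ admissible if $j\le N$ and $\Psi_j$ has length at most $D$. For admissible $j$, let $\hat\pi_j$ be the frequency of $\Psi_j$ at the centers of the first $n$ windows. Otherwise let $\hat\pi_j=0$. Choose $\hat K$ to minimize $\sum_j2^{-j}|b_{j0}(\hat K)-\hat\pi_j|$ to within $1/N$.

By the law of large numbers, $\sum_j2^{-j}|b_{j0}(\hat K)-b_{j0}(K)|\to0$ in probability. By C4, this continuous function of $\hat K$ vanishes only at the reflections of $K$. Compactness then gives random sign matrices $O$ such that, for $|\alpha|\le r$,

$$\sup_j2^{-j}\big|b_{j\alpha}(\hat K)-\langle w_j,h_\alpha\circ O\rangle\big|\to0\quad\text{in probability.}\tag{3.3}$$

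**Proof of C5.** We use $\hat K$ only to choose patterns and signs, so its rate does not matter. Fix $\alpha$. Choose an admissible $j$ maximizing $2^{-j}|b_{j\alpha}(\hat K)|$, and put $b=b_{j\alpha}(K)$. Define

$$P(x)=\frac x{\lambda^\alpha}\prod_{|\beta|\le k,\ \beta\ne\alpha}\frac{x-\lambda^\beta}{\lambda^\alpha-\lambda^\beta},\qquad U_t=\sum_lP_l\,\Psi_j(X_{t+l},X_{t+l+1},\dots).$$

By A3, $\inf_{\beta\ne\alpha}|\lambda^\alpha-\lambda^\beta|>0$, so $\|P\|_1\le L$. As in (2.1), $P(T)$ is within $L/N$ of the projection onto $h_\alpha$. Therefore

$$\mathbb E(U_t\mid Z_t)\approx b\,h_\alpha(Z_t),\qquad\mathbb E\big[U_t\,\Psi_j(X_t,X_{t-1},\dots)\big]\approx b^2.$$

Let $\hat a$ be the empirical version of the last expectation over the first $n$ windows. Hoeffding's inequality and a union bound over admissible $j$ give $\hat a\approx b^2$ with probability tending to one. The $\alpha$ coordinate of the label is

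$$Y_{t,\alpha}=\frac{\operatorname{sign}(b_{j\alpha}(\hat K))\,U_t}{\sqrt{\max(\hat a,\,1/\log N)}},$$

which is bounded by $L$.

Suppose $\alpha\in\Lambda$. By (3.3), with probability tending to one, $|b|$ exceeds a positive constant and $b_{j\alpha}(\hat K)$ has the sign of $\langle w_j,h_\alpha\circ O\rangle$. Then $\mathbb E(Y_{t,\alpha}\mid Z_t)\approx h_\alpha(OZ_t)$.

Suppose $\alpha\notin\Lambda$. Then $b=0$, so $\mathbb E(Y_{t,\alpha}\mid Z_t)\approx0$. The target $\mathbb E(h_\alpha(OZ_t)\mid X_t)$ also vanishes, because each $g_V$ is a word.

The label is independent of $X_t$ given $Z_t$, so C2 follows in both cases. C3 follows exactly as before. ∎

**Lemma 9 (Hermite matrices).** *Let $G\in L^\infty(\mathbb R)$ be real and nonconstant, and let $G_{lj}=\langle h_l,Gh_j\rangle$. Let $(s_j)_{j\ge0}$ and $(t_l)_{l\ge0}$ be real sequences such that $G_{lj}=0$ whenever $t_l\ne s_j$. Then $s_{j+2}=s_j$ for all $j$.*

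*Proof.* Suppose $s_j\ne s_{j+2}$ for some $j$. Compose both sequences with a map to $\{\pm1\}$ that separates these two values. We may then regard $s$ and $t$ as diagonal sign matrices with $G=tGs=sGt$.

Identify functions with their Hermite coefficient sequences, so that polynomials are the finitely supported sequences. Multiplication by $z$ is the adjacency matrix $J$ of the path on $\mathbb N$ whose edge $\{j-1,j\}$ has weight $\sqrt j$. For $\tau=\pm1$, the matrix $J^s_\tau=(J+\tau sJs)/2$ keeps only the edges *of type* $\tau$, meaning those with $s_{j-1}s_j=\tau$. Define $J^t_\tau$ likewise. From $JG=GJ$ we get

$$J^t_\tau G=GJ^s_\tau,\qquad GJ^t_\tau=J^s_\tau G.\tag{3.4}$$

Each entry of these identities is a finite sum. Let $\sigma=s_0s_1$. By our supposition, $s$ has edges of both types.

*Case 1: $s$ has finitely many edges of type $\sigma$.* Since $J^t_\sigma Gh_0=Gh_1\ne0$, the sequence $t$ has an edge of type $\sigma$. Let $\{l,l+1\}$ be the first. Then

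$$\sqrt{l+1}\,Gh_{l+1}=GJ^t_\sigma h_l=J^s_\sigma Gh_l$$

is a polynomial. Since $G$ is bounded and $h_{l+1}$ has only real zeros, $G$ is a polynomial. It is therefore constant, a contradiction.

*Case 2: $s$ has infinitely many edges of type $\sigma$.* Put $\tau=-\sigma$. Then $J^s_\tau$ has a finite connected block containing an edge. So it has a polynomial eigenvector $y$, of degree $m$ say, with eigenvalue $\theta\ne0$. By (3.4), the sequence $v=Gy$ satisfies $J^t_\tau v=\theta v$. Also $J^t_\tau Gh_0=0$. We claim that $v$ is a polynomial.

Suppose all edges among the sites $l-m-1,\dots,l+m+1$ have type $\tau$ for $t$. Then $JGh_0$ vanishes at all sites within distance $m$ of $l$. Since $y(J)$ has bandwidth $m$,

$$\theta v_l=(Jv)_l=\big(y(J)JGh_0\big)_l=0.$$

On any block of $J^t_\tau$ with at least $2m+4$ sites, $v$ thus vanishes at two consecutive sites. The three-term recurrence makes it vanish on the whole block.

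Now consider a block $\{a,\dots,a+e-1\}$ with $e<2m+4$. Its characteristic polynomial at $\theta$ equals

$$\sum_{\mathcal M}(-1)^{|\mathcal M|}\,\theta^{e-2|\mathcal M|}\prod_{\{j-1,j\}\in\mathcal M}j,$$

summed over the matchings $\mathcal M$ of the block. For fixed $e$ this is a nonzero polynomial in $a$, because the largest matchings contribute leading terms of the same sign. So only finitely many short blocks have the eigenvalue $\theta$. This proves the claim.

Every power $G^p$ satisfies $G^p=tG^ps$ for odd $p$ and $G^p=sG^ps$ for even $p$. Since $y$ depends only on $s$, the same argument shows that $G^py$ is a polynomial for all $p\ge1$. Hence $G$ is rational, and every power of its reduced denominator divides $y$. So $G$ is a bounded polynomial, again a contradiction. ∎

## CHAPTER 4. THE VALUE OF LABELS

### 4.1 A Lower Bound

With labels and a fixed finite alphabet, sample means estimate $f$ with error $O(N^{-1/2})$. Without labels this is impossible, so $L$ cannot be replaced by a constant.

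**Theorem 10.** *Let $d=1$, let $A=\lambda\ne0$ be known, and let $\epsilon>0$. There are $\kappa,c>0$ and a feature map on a four-letter alphabet with the following property. For all large $N$, there are two models satisfying A1 and A2 whose laws of $X_{1:N}$ are within $1/2$ in total variation, while their regression functions satisfy*

$$\min_\pm\|f\pm f'\|_2\ge cN^{-1/2}(\log N)^{1/2-\epsilon}.$$

*Proof.* Let $R=\frac12\sqrt{\log N}$, $u(z)=\mathbb 1_{\{z>R\}}$ and $\eta=\mathbb Eu(Z_t)=N^{-1/8+o(1)}$. Let $X_t=(V_t,W_t)\in\{\pm1\}^2$ have conditionally independent coordinates with

$$\mathbb E(V_t\mid Z_t)=\vartheta\operatorname{sign}Z_t,\qquad\mathbb E(W_t\mid Z_t)=a\,u(Z_t).$$

With $\phi(X_t)=V_t$ we have $F=\vartheta\sqrt{2/\pi}$. We compare a small $a>0$ with $a=0$. By the chain rule, the relative entropy satisfies

$$\mathrm{KL}\le a^2\sum_t\mathbb E\big[\mathbb E(u(Z_t)\mid V_{1:N},W_{1:t-1})^2\big].$$

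We may generate each $W_s$ using an independent coin. With probability $a$ it is drawn with mean $u(Z_s)$, and otherwise it is a fair sign. Let $m$ be the least integer with $\lambda^{2m}\le1/\log N$. The $t$th summand can only increase if we condition on all the $V_s$, on the coins and $W_s$ for $s\ne t$, and on the $Z_s$ with $|s-t|\ge m$.

Outside an event of probability at most $2ma$, all $W_s$ with $0<|s-t|<m$ are fair signs. Bayes' rule then bounds the conditional expectation by

$$\Big(\frac{1+\vartheta}{1-\vartheta}\Big)^{2m}\,\mathbb E\big(u(Z_t)\mid Z_{t-m},Z_{t+m}\big).$$

The squared multiple correlation of $Z_t$ with these two variables is some $\varrho^2\le2/\log N$. Nelson's hypercontractive inequality [Jan97, Ch. 5] bounds the $L^2$ norm of the last conditional expectation by $\|u\|_{L^{1+\varrho^2}}=\eta^{1/(1+\varrho^2)}\le C\eta$.

Since $m=O(\log\log N)$, a sufficiently small $\vartheta=\vartheta(\lambda,\epsilon)$ gives

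$$\mathrm{KL}\le Na^2\big(2ma+C\eta^2(\log N)^{2\epsilon}\big).$$

Take $a=c_0\eta^{-1}N^{-1/2}(\log N)^{-\epsilon}=N^{-3/8+o(1)}$. For small $c_0$ and large $N$ we have $\mathrm{KL}\le1/2$. Pinsker's inequality gives the total variation bound.

For $a=0$ the regression function is $f'(X_t)=FV_t$. Under the other model,

$$\mathbb E[f(X_t)W_t]=\mathbb E[Z_tW_t]\ge Ra\eta,\qquad|\mathbb E[f'(X_t)W_t]|\le a\eta.$$

Hence $\|f\pm f'\|_2\ge(R-1)a\eta$. Each letter has probability $1/4+o(1)$ under both models, so either law may define the norm. ∎

### 4.2 Examples

When both A2 and A3 fail, learning can be impossible.

**4.2.1 Irreversible dynamics.** The scalar Gaussian sequence $X_t=v^\top Z_t$ has the same law under $A$ and under $A^\top$. If $|Av|\ne|A^\top v|$, no orthogonal change of coordinates relates the two models.

**4.2.2 Repeated eigenvalues.** Let $d=4$ and $A=\lambda I$. Let $\theta(z)$ be the angle between $z$ and the first axis, and put $X_t=\operatorname{sign}\cos4\theta(Z_t)$. We claim that $(X_t)$ and $(-X_t)$ have the same law.

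Functions of $(|z|,\theta)$ decompose along the zonal spherical harmonics $\sin j\theta/\sin\theta$, $j\ge1$. The operator $T$ preserves each component, since it commutes with rotations. Let $U$ multiply the $j$th component by $\sqrt2\cos(j\pi/4)$. Then $U$ is self-adjoint, commutes with $T$, and fixes $1$.

Write a function as $w/\sin\theta$, with $w$ odd and $2\pi$-periodic in $\theta$. Then $U$ replaces $w$ by $\big(w(\theta+\frac\pi4)+w(\theta-\frac\pi4)\big)/\sqrt2$. Hence $g_\pm=\mathbb 1_{\{\pm\cos4\theta>0\}}$ satisfy $Ug_\pm=g_\mp U$. Moving $U$ through $\langle1,g_{x_0}Tg_{x_1}\cdots Tg_{x_m}1\rangle$ proves the claim.

Here $f=0$. Integrating against the angular density $\frac2\pi\sin^2\theta$ gives

$$Q(\pm1)=\operatorname{diag}\Big(1\mp\tfrac2\pi,\ 1\pm\tfrac2{3\pi},\ 1\pm\tfrac2{3\pi},\ 1\pm\tfrac2{3\pi}\Big).$$

The indistinguishable model $-X_t$ exchanges these two matrices. Thus unlabeled data do not determine even the eigenvalues of $Q(1)$.

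### 4.3 Discussion

Linear Gaussian dynamics enter the DKF as a modeling restriction that keeps the filter in closed form. Theorems 1 and 7 show that the same dynamics can also supply its training labels. A decoder whose observation model has changed can, in principle, be rebuilt from the new recording, with only a rotation or reflection left to fix.

The results have limits. They assume stationarity over the recording and exactly linear Gaussian dynamics, whereas a user in closed loop reacts to the decoder. The constants may be large, and we claim no efficient algorithm for the minimizations. We do not know whether Theorem 1 extends to invertible resonant $A$. Finally, for $d=1$ the optimal loss factor lies between $(\log N)^{1/2-\epsilon}$ and $e^{C\sqrt{\log N}}$, and its exact order remains open.
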